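# A Sharp Homophily Threshold for Peer-Referral Planning with Poisson Capacities

Claude

*Autonomous unpublished manuscript*

## Abstract

Peer-referral programs spend a limited supply of vouchers on participants who recruit the next participants. Generative Frontier Planning (Kong et al. 2026) describes this process with Poisson referral capacities and a generative model of a recruit's covariates given the referrer's. Its guarantee concerns a surrogate objective in one round. We ask when a whole campaign can be planned near-optimally from an exact model of this kind.

For bounded Poisson rates, budget $B$, and at most $\sqrt B$ seeds, the worst-case answer changes abruptly when a homophily parameter $R$ crosses one. Here $R$ bounds the expected referral capacity carried by the referrer-dependent part of a recruit's distribution. For every fixed $R<1$, we obtain a $(1-\varepsilon)$ fraction of the optimal adaptive value with $B^{1+o(1)}+O_\varepsilon(1)$ model calls. This holds for every discount factor and does not depend on the size of the covariate space. For every fixed $R>1$ and undiscounted recruitment, even $2^{B^{1/6}}$ calls cannot guarantee more than an $O(\log\log B/\log B)$ fraction. Giving everyone the same number of vouchers already attains this order. The case $R=1$ remains open.

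## 1 Introduction

Programs that offer HIV testing to stigmatized groups often rely on participants to bring in their peers (Heckathorn 1997). Each participant receives a few vouchers, and each redeemed voucher adds a participant. The campaign ends when the vouchers or the referral chains run out. The usual practice is to hand everyone the same number. We study how close a computational planner can come to the best possible use of the budget.

Pan et al. (2026) posed this as a multi-round control problem with i.i.d. recruits. Kong et al. (2026) let a recruit's covariates depend on the referrer's. Their method, Generative Frontier Planning (GFP), combines a Poisson capacity model with a conditional generative model over high-dimensional covariates. Its $(1-1/e)$ guarantee compares allocations within one round under a learned value function. It does not compare the resulting campaign with the optimal adaptive policy.

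Dependence on the referrer makes that comparison difficult. A participant may be valuable only because of descendants many rounds away, and the covariate space is too large to enumerate. The campaign may also grow exponentially, die out, or hover near extinction. Near extinction, a small error in the growth rate can destroy most of its value.

We show that one quantity governs the worst-case difficulty: a reproduction number for the influence of a referrer. Below one, differences between participants fade within a few generations, even when the campaign grows quickly. Above one, a selective policy can sustain a valuable lineage that no efficient search will find.

Our contributions assume exact model access, Poisson rates bounded by a constant, and at most $\sqrt B$ seeds.

1. For fixed $R<1$, we give an approximation scheme for the full multi-round problem with an almost linear number of model calls. It covers every discount factor and needs no assumption on whether the campaign tends to grow or shrink.
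2. For fixed $R>1$ and undiscounted recruitment, we show that $2^{B^{1/6}}$ calls cannot guarantee a ratio above $O(\log\log B/\log B)$. The same bound holds for polynomial-time planners that can read the model's code, unless $\mathrm{NP}=\mathrm{RP}$.
3. We match this bound with a fixed-voucher rule. The best attainable worst-case ratio therefore drops from $1-o(1)$ to $\Theta(\log\log B/\log B)$ across $R=1$.

## 2 Problem Formulation

We use the model of Kong et al. (2026) with their Poisson specification of capacity.

**State and action.** Covariates lie in a finite or countable set $\mathcal X$. In round $t=0,1,\dots$, the planner sees a frontier $\mathcal F_t$ of active participants and assigns each a nonnegative integer number of vouchers. At most $B$ vouchers are issued in total, and unused vouchers are not returned. The initial frontier has at most $\sqrt B$ seeds.

**Referral capacity.** A participant with covariate $x$ has an independent, unobserved capacity $C\sim\mathrm{Poisson}(\lambda(x))$. Given $k$ vouchers, the participant recruits $\min\{k,C\}$ peers. We write
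$$p_x(j)=\mathbb P(C\ge j),\qquad m_x(k)=\sum_{j=1}^k p_x(j).$$

**Covariate-dependent arrivals.** The recruits of $x$ have independent covariates drawn from $G(\cdot\mid x)$. The recruits of one round form the next frontier.

**Policy and objective.** A recruit obtained in round $t$ earns $\gamma^t$, where $\gamma\in(0,1]$. Let $V^\star$ be the largest expected reward of an adaptive policy that knows $(\lambda,G)$.

**Model access.** A *call* at any $x\in\mathcal X$ returns $\lambda(x)$ and a fresh sample from $G(\cdot\mid x)$. A planner observes the campaign's history and may make calls at any time. Its *ratio* is its expected reward divided by $V^\star$.

**The homophily number.** Define
$$\rho(\lambda,G)=\sup_{x,x'}\ \sum_{y}\lambda(y)\,\bigl(G(y\mid x)-G(y\mid x')\bigr)_+ .$$
Changing the referrer changes only part of a recruit's distribution, and $\rho$ is the largest expected capacity carried by that part. For i.i.d. arrivals, $\rho=0$. If a recruit follows a referrer-specific distribution with probability $\theta$ and a common distribution otherwise, then $\rho\le\theta\sup\lambda$.

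For constants $\Lambda\ge1$ and $0\le R\le\Lambda$, let $\mathcal P(\Lambda,R)$ be the class of populations with $\sup\lambda\le\Lambda$ and $\rho\le R$. The planner knows $\Lambda$ and $R$. All implicit constants depend only on these two numbers.

## 3 Proposed Method

Throughout this section, $R<1$ and $B$ is large. Section 3.1 shows how referrer influence decays. Section 3.2 describes a short warm-up. Sections 3.3 and 3.4 give two continuations, chosen according to the size of the resulting frontier. The full procedure is in Appendix A, and the proofs are in Appendix B. We set
$$K=\lceil\log B\rceil,\qquad \ell=K^{2/5},\qquad b=\lfloor B/K^2\rfloor,\qquad r=B-b .$$

### 3.1 Decay of Referrer Influence and the Planning Bottleneck

Two obstacles separate a one-round guarantee from a campaign guarantee.

**(C1) Long lookahead.** A participant's value can depend on up to $B$ future rounds. Direct nested sampling has cost exponential in this depth.

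**(C2) Random spending.** Charging a price per voucher decouples the participants, but controls spending only in expectation. One lineage may consume the entire budget.

A single inequality addresses both. Write $Gf(x)=\sum_yG(y\mid x)f(y)$ and $\operatorname{osc}f=\sup f-\inf f$. Fix a seed's covariate $x_0$ and put $G_0f=Gf-Gf(x_0)$.

**Proposition 1 (Decay of referrer influence).** *Let $0\le a\le\lambda$ pointwise and let $v$ be bounded. Then*
$$\operatorname{osc}G(av)\le R\,(\sup v_++\sup v_-).\tag{1}$$
*In particular:*

*(a) If $v(x_0)=0$, then $\operatorname{osc}G_0(av)\le R\operatorname{osc}v$.*

*(b) If $W=1+G(aW')$ with $0\le W'\le W$ bounded, then $\inf W\ge(1-R)\sup W$.*

Part (a) lets a short lookahead determine differences in value. Part (b) prevents one referrer's recruits from having far more expected descendants than another's.

### 3.2 Warm-Up

The planner first gives $K$ vouchers to everyone, as long as total spending stays at most $b$. Let $\tau$ be the first round in which this is unaffordable. Set $\tau=\infty$ if the frontier dies out first. Let $Y$ be the reward earned during the warm-up.

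On $\{\tau<\infty\}$, put $n=|\mathcal F_\tau|\le b$. Let $\mathcal H$ be the warm-up history without the covariates of $\mathcal F_\tau$. The time $\tau$ depends only on counts. Given $\mathcal H$, these covariates are therefore independent with laws $G(\cdot\mid x_1),\dots,G(\cdot\mid x_n)$, where the $x_i$ are the referrers' covariates.

Let $V(r,\mathcal F)$ be the optimal value when nobody may receive more than $K$ vouchers. Define $\bar V=\mathbb E[V(r,\mathcal F_\tau)\mid\mathcal H]$, and read $\gamma^\tau\bar V$ as zero when $\tau=\infty$.

**Proposition 2 (The warm-up loses little).** *We have*
$$\mathbb E[Y+\gamma^\tau\bar V]\ge(1-O(1/K))\,V^\star .$$
*Moreover, $Y\ge\gamma^\tau B/(2K^3)$ whenever $\tau<\infty$.*

The second claim lets the continuation afford an additive error of $O(B/K^4)$, even when $V^\star$ is much smaller than $B$. In the continuation, we restart the round counter at zero.

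### 3.3 Wide Frontiers: Pricing with Short Lookahead

Call the frontier *wide* if $n\ge Be^{-\ell}$. Each participant is charged $\mu+\xi U$ per voucher. Here $\mu\ge0$ is a common price, $\xi=K^{-4}$, and $U$ is the participant's own uniform variable on $[0,1]$. Define
$$\Phi_\mu(x,z)=\mathbb E_U\sum_{j=1}^K\bigl(p_x(j)z-\mu-\xi U\bigr)_+,\qquad \Phi_\mu[w](x)=\Phi_\mu(x,w(x)).$$
The net value of one recruit obtained by $x$ in round $t$ is $w_t(x)$, where
$$w_B=0,\qquad w_t=\gamma^t+G\,\Phi_\mu[w_{t+1}]\quad(0\le t<B).\tag{2}$$
The *price rule* issues voucher $j\le K$ when $p_x(j)w_t(x)>\mu+\xi U$.

Equation (2) can be written as $w_t=\alpha_t+G_0\Phi_\mu[w_{t+1}]$ with $\alpha_t=w_t(x_0)$. The planner stores one scalar $\alpha_t$ per round and estimates the other term by sampling $O(\ell)$ generations. It chooses $\mu$ by simulation.

**Proposition 3 (Wide frontiers).** *Given $\mathcal H$ with a wide frontier, this continuation has expected reward at least $\bar V-O(B/K^4)$. It makes $Be^{O(\ell^2)}=B^{1+o(1)}$ calls.*

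### 3.4 Narrow Frontiers: A Myopic Threshold

Call the frontier *narrow* if $n<Be^{-\ell}$. Set
$$A=n+\sqrt B,\qquad \zeta=\frac{A}{BK^{20}},\qquad k_\zeta(x)=\#\{1\le j\le K:p_x(j)\ge\zeta\}.$$
The *threshold rule* gives $k_\zeta(x)$ vouchers to $x$. It stops at the first round that it cannot afford, and it never samples from $G$.

A narrow frontier shows that the campaign barely grows even with generous allocations. Every policy must then issue nearly all vouchers with a reasonable chance of success. Poisson tails fall so quickly that issuing slightly more adds little to the cost.

**Proposition 4 (Narrow frontiers).** *There is an event $\mathcal E$, determined by $\mathcal H$, with $\mathbb P(\mathcal E)\le V^\star/B^2$ and the following property. Given $\mathcal H$ outside $\mathcal E$ with a narrow frontier, the threshold rule has expected reward at least*
$$(1-O(K^{-1/3}))\,\bar V-O(B/K^4).$$

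## 4 Main Results

Both theorems concern the Poisson model of Section 2 with at most $\sqrt B$ seeds. All policies respect the budget on every run.

**Theorem 1 (Below the threshold).** *Fix $\Lambda\ge1$ and $R<1$. For every population in $\mathcal P(\Lambda,R)$, every $\gamma\in(0,1]$, and all large $B$, the planner of Section 3 makes $B^{1+o(1)}$ calls and has ratio*
$$1-O\bigl((\log B)^{-1/3}\bigr).$$
*For every $\varepsilon>0$, there is a planner with ratio at least $1-\varepsilon$ at every budget that makes $B^{1+o(1)}+C(\varepsilon,\Lambda,R)$ calls. None of these bounds depends on $\mathcal X$ or $\gamma$.*

The same bounds hold for the number of real arithmetic operations, counting an exponential as one operation.

**Theorem 2 (Above the threshold).** *Fix $1<R\le\Lambda$. There are constants $c,C>0$ such that the following hold for all large $B$.*

*(a) For every population in $\mathcal P(\Lambda,R)$ and every $\gamma$, a fixed-voucher rule has ratio at least $c\log\log B/\log B$. Its number of vouchers depends only on $B$ and $\Lambda$, and it makes no calls.*

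*(b) Let $\gamma=1$. Every randomized planner that makes at most $2^{B^{1/6}}$ calls has ratio at most $C\log\log B/\log B$ on some population in $\mathcal P(\Lambda,R)$ with one seed.*

*(c) Let $\gamma=1$, and let $\lambda$ and the sampler for $G$ be given as Boolean circuits. Unless $\mathrm{NP}=\mathrm{RP}$, no randomized planner with running time polynomial in $B$ and the circuit size guarantees ratio $C\log\log B/\log B$ on $\mathcal P(\Lambda,R)$ for all large $B$.*

The hard population hides a productive community at the end of one of exponentially many referral paths. Since $R>1$, an informed policy can keep the correct path alive cheaply. Every other path is so close to extinction that sustaining it costs $\Omega(\log B/\log\log B)$ vouchers per participant.

## 5 Related Work

**Peer-referral recruitment.** The closest works are Kong et al. (2026) and Pan et al. (2026). Theorem 7.2 of the latter bounds an additive loss against the best policy that is greedy within each round. It requires i.i.d. arrivals and $\gamma<1$, and it contains a heterogeneity term that persists with an exact model. It does allow general capacity distributions. Theorem 1 assumes Poisson capacities and gives a multiplicative guarantee against all adaptive policies. Weltz et al. (2025) learn coupon policies during a study. Neoh et al. (2026) treat referral ability as private information.

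**Branching control and budgeted MDPs.** Mannor and Xu (2012) maximize the growth rate of a finite-type branching process under a per-round resource constraint. Du and Chen (2022) study learning in branching models under an assumption that prevents exponential growth. Our condition restricts only referrer influence. The price rule is a Lagrangian relaxation in the tradition of Whittle (1988) and Adelman and Mersereau (2008). Subtracting a reference value and contracting in oscillation are standard in relative value iteration (Puterman 1994). Nested sampling and the hidden-leaf lower bound come from Kearns, Mansour, and Ng (2002). Our construction makes the hidden leaf reachable for every $R>1$ and makes all alternatives expensive.

**Thresholds from decay of influence.** Rohe (2019) found a threshold for the variance of referral-sampling estimators at $m\lambda_2^2=1$. There $m$ is the referral rate and $\lambda_2$ is the second eigenvalue of the referral chain. That result concerns estimation in an uncontrolled process. Our threshold concerns planning and is linear in the strength of dependence. Its form resembles the uniqueness threshold for approximate counting (Weitz 2006; Sly 2010). Gamarnik, Goldberg, and Weber (2014) use correlation decay to obtain near-optimal local decisions in static networks.

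## 6 Conclusion and Path Forward

With bounded Poisson rates and few seeds, a generative model supports near-optimal campaign planning when $R<1$. When $R>1$, no efficient planner improves the worst-case ratio of fixed vouchers for total recruitment by more than a constant factor.

The lower bound is a worst-case statement and is compatible with the empirical gains of GFP. We have not estimated $\rho$ from field data, and strongly homophilous populations may lie above the threshold. Our convergence rate is slow, and we make no claim of practical efficiency at budgets of a few hundred. Open questions include the case $R=1$, fixed $\gamma<1$ above the threshold, general capacity distributions, and model error.

## Ethical Considerations

This work uses no participant data. Its objective counts recruits and does not measure representativeness or equitable access.

## Appendix A: Algorithm

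Put $\bar W=e^\ell/(1-R)$ and $\delta=K^{-10}\bar W^{-2}$. The depth $h=O(\ell)$ and sample size $M=e^{O(\ell)}$ are fixed in Appendix B.3.

Given a price $\mu$ and scalars $\alpha_t$, define two mutually recursive estimators:

- $\mathrm{Avg}(t,x,i)$ is the mean of $\Phi_\mu(y,\mathrm{Est}(t+1,y,i))$ over $M$ fresh samples $y\sim G(\cdot\mid x)$.
- $\mathrm{Est}(t,x,i)$ is $0$ if $t=B$. Otherwise it is $\alpha_t$ if $i=0$, and $\alpha_t+\mathrm{Avg}(t,x,i-1)-\mathrm{Avg}(t,x_0,i-1)$ if $i\ge1$.

The *sampled price rule* computes $z=\mathrm{Est}(t,x,h)-\delta$ for each participant. It issues the vouchers $j\le K$ with $p_x(j)z>\mu+\xi U$, and stops once it has issued $r$ vouchers.

**Algorithm 1.**

1. Run the warm-up. Stop if the frontier dies out.
2. If the frontier is narrow, run the threshold rule with budget $r$.
3. If it is wide, do the following for each multiple $\mu$ of $\delta$ in $[0,\bar W+\delta]$:
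   - For $t=B-1,\dots,0$, set $\alpha_t=\gamma^t+\mathrm{Avg}(t,x_0,h)-\delta$.
   - Simulate the sampled price rule $K^{12}$ times, each time drawing a fresh frontier from $G(\cdot\mid x_1),\dots,G(\cdot\mid x_n)$.

   Then run the rule with the best simulated mean on the actual frontier.

## Appendix B: Proofs

"With high probability" (w.h.p.) means with failure probability $B^{-\omega(1)}$, uniformly over populations and policies. Note that $e^\ell$ exceeds every fixed power of $K$. We write $f(\mathcal F)=\sum_{x\in\mathcal F}f(x)$.

Summing $\mathbb P(C=s+1)=\lambda\,\mathbb P(C=s)/(s+1)$ over $s\ge i$ gives $p_x(i+1)\le\Lambda p_x(i)/(i+1)$. Iterating gives the first bound below, and $p_x(j)\ge\mathbb P(C=j)$ gives the second:
$$p_x(i+j)\le p_x(i)\frac{\Lambda^j}{j!},\qquad p_x(j)\ge e^{-\Lambda}\frac{\lambda(x)^j}{j!}.\tag{3}$$

We couple all policies by drawing every capacity and covariate in advance. This defines the *full forest*, in which voucher $j$ recruits child $j$ if that child exists. List the non-root vertices in breadth-first order. Let $\Gamma(s)$ be the discounted reward of the first $s$ of them, or of all of them if there are fewer. Any $s$ recruits earn at most $\Gamma(s)$, and $\Gamma(s)/s$ is nonincreasing.

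**Lemma 1 (Capping).** *If $\Lambda^k/k!\le B^{-4}$, some policy that gives at most $k$ vouchers per person has value at least $(1-2/B^2)V^\star$.*

*Proof.* Reduce every allocation of an optimal policy to at most $k$. The two runs agree unless some participant has capacity above $k$. By (3), this has probability at most $B^{-4}\,\mathbb E\sum p_x(1)$, where the sum is over participants.

Each seed has $p_x(1)\le V^\star$. Round zero produces a recruit with probability at most $V^\star$, so the expected number of other participants is at most $BV^\star$. Disagreement thus has probability at most $2V^\star/B^3$, and it costs at most $B$. ∎

In Appendices B.2–B.4, we replace capacities by $\min\{C,K\}$ and write $\bar\lambda(x)=m_x(K)$.

**Lemma 2 (Variance).** *Start from participants whose covariates are independent given their referrers. For finitely many rounds, give each participant at most $K$ vouchers, based only on the round, the participant's covariate, and a private coin. Suppose that, given the round and the referrer's covariate, each participant's recruited subtree has expected size at most $w$, including its root.*

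*Then the number $N$ of participants satisfies $\operatorname{Var}N\le K^2w^2\,\mathbb EN$. The number of vouchers has variance at most $4K^4w^2\,\mathbb EN$.*

*Proof.* In breadth-first order, reveal each participant's covariate, coin, and number of recruits. Only that participant's subtree changes in conditional expectation. Its expected size lies in $[1,1+Kw]$ both before and after the step. Its expected cost lies in $[0,K+K^2w]$. Sum the squared increments of the two Doob martingales. ∎

### B.1 Proof of Proposition 1

Split $G(\cdot\mid x)-G(\cdot\mid x')$ into its positive and negative parts. Each has $\lambda$-weighted mass at most $R$. Hence
$$G(av)(x)-G(av)(x')\le R\sup v_++R\sup v_-,$$
which is (1). If $v(x_0)=0$, the right side equals $R\operatorname{osc}v$. For (b), equation (1) gives $\operatorname{osc}W\le R\sup W'\le R\sup W$. ∎

### B.2 Proof of Proposition 2

By Lemma 1, it suffices to compare with $V(B,\mathcal F_0)$.

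**Removing $b$ vouchers.** Take an optimal capped policy. Let $\sigma$ be the round in which it issues voucher number $r+1$, with $\gamma^\sigma=0$ if it never does. Stopping after $r$ vouchers loses at most $b\,\mathbb E\gamma^\sigma$.

Issuing that voucher requires at least $r/K-\sqrt B\ge B/(2K)$ earlier recruits. Thus $V(B,\mathcal F_0)\ge(B/2K)\,\mathbb E\gamma^\sigma$, and
$$V(r,\mathcal F_0)\ge(1-2/K)\,V(B,\mathcal F_0).$$

**Domination.** Run any capped policy with budget $r$ on the same forest as the warm-up. Before round $\tau$, it earns at most $Y$. In round $\tau$, it holds a subset of $\mathcal F_\tau$ and at most $r$ vouchers. Given the covariates of $\mathcal F_\tau$, the forest below it is independent of the past. Hence $V(r,\mathcal F_0)\le\mathbb E[Y+\gamma^\tau\bar V]$.

**Warm-up reward.** If $\tau<\infty$, more than $b/K$ participants have appeared. At most $(K+1)\sqrt B$ of them belong to $\mathcal F_0\cup\mathcal F_1$. Therefore
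$$\text{rounds }1,\dots,\tau-1\text{ produce at least }B/(2K^3)\text{ recruits.}\tag{4}$$
Each earns at least $\gamma^\tau$. ∎

### B.3 Proof of Proposition 3

All expectations are conditional on $\mathcal H$. The function $\Phi_\mu(x,z)$ is nonnegative and nonincreasing in $\mu$. It is nondecreasing and $\lambda(x)$-Lipschitz in $z$.

**Choice of price.** First run the exact price rule without a budget. Its expected cost is continuous in $\mu$, by the randomization $U$ and dominated convergence. The cost vanishes for large $\mu$. Choose $\mu^\star=0$ if the expected cost at zero is at most $r$. Otherwise choose $\mu^\star$ so that the expected cost equals $r$. From now on, $w_t$ refers to $\mu^\star$.

For any allocation $k\le K$ to a participant $x$ in round $t$,
$$\mathbb E_U\bigl[m_x(k)w_t(x)-(\mu^\star+\xi U)k\bigr]\le\Phi_{\mu^\star}[w_t](x),$$
with equality under the price rule. Sum over participants and telescope using (2). No policy with budget $r$ recruits in round $B$ or later. With $J=\mathbb E\,\Phi_{\mu^\star}[w_0](\mathcal F_\tau)$, we get
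$$\bar V\le J+(\mu^\star+\xi)r .$$
The same telescoping shows that the price rule earns at least $J+\mu^\star r$. It therefore earns at least $\bar V-B/K^4$.

**Every subtree is small.** Let $a_t(x)$ be the expected number of recruits of $x$ in round $t$ under the price rule. Define
$$W_B=1,\qquad W_t=1+G(a_tW_{t+1}).$$
Then $W_t(x)$ is the expected subtree size of a round-$t$ participant whose referrer has covariate $x$.

Backward induction shows that $w_t$ is nonincreasing in $t$. Hence so are $a_t$ and $W_t$. Proposition 1(b) gives $\inf W_0\ge(1-R)\sup W_0$. The expected number of participants is $\sum_iW_0(x_i)\le n+r\le B$. Consequently,
$$\sup_{t,x}W_t(x)\le\frac{B}{(1-R)n}\le\bar W.\tag{5}$$

Since $\Phi_{\mu^\star}[w_t]\le a_tw_t$, induction also gives $w_t\le W_{t+1}\le\bar W$. If $\mu^\star>0$, some voucher is issued with positive probability, so $\mu^\star\le\bar W$. By Lemma 2, the expected spending in excess of $r$ is at most
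$$2K^2\bar W\sqrt B=O(B/K^4).\tag{6}$$

**Stability of the recursion.** Fix a grid price $\mu\in[\mu^\star,\mu^\star+\delta]$. For the scalars computed by the algorithm, define
$$\hat w_B=0,\qquad\hat w_t=\alpha_t+G_0\Phi_\mu[\hat w_{t+1}].$$
Equivalently, $\hat w_t=\gamma^t-e_t+G\Phi_\mu[\hat w_{t+1}]$ for a scalar $e_t$.

Suppose $e_s\in[0,2\delta]$ for all $s\ge t$. Monotonicity gives $-2\delta\le\hat w_t\le w_t$. Evaluating $\Phi_\mu$ at the exact price rule's allocation gives
$$w_t-\hat w_t\le(K+2)\delta+G\bigl(a_{t+1}(w_{t+1}-\hat w_{t+1})\bigr).$$
By backward induction and (5),
$$0\le w_t-\hat w_t\le(K+2)\delta\,W_{t+1}\le(K+2)\delta\bar W.\tag{7}$$

**Short lookahead suffices.** Keep the same supposition on the $e_s$. Let $\hat w^i_t(x)$ be $\mathrm{Est}(t,x,i)$ with exact expectations in place of sample means. The error $\Delta^i_t=\hat w_t-\hat w^i_t$ vanishes at $x_0$. Monotonicity and the Lipschitz bound give
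$$\Delta^i_t=G_0(a\,\Delta^{i-1}_{t+1})$$
for some $0\le a\le\lambda$. Proposition 1(a) yields $|\Delta^i_t|\le R^i(\bar W+1)$. Choose $h=O(\ell)$ so that this is at most $\delta/(4\Lambda)$ for $i=h$.

Set $\delta'=\delta/(8\Lambda(2\Lambda)^h)=e^{-O(\ell)}$. The functions $\Phi_\mu[\hat w^i_s]$ are bounded by $O(\bar W)$. By Hoeffding's inequality, some $M=e^{O(\ell)}$ makes each of their sample means accurate to $\delta'$ with probability $1-e^{-K^2}$.

When all these means are accurate, the sampling error $\epsilon_i$ at depth $i$ satisfies $\epsilon_0=0$ and $\epsilon_i\le2\delta'+2\Lambda\epsilon_{i-1}$. Thus $\epsilon_h\le\delta/(4\Lambda)$. One estimate uses $O((2M)^h)=e^{O(\ell^2)}$ calls. A union bound gives, w.h.p.,
$$|\mathrm{Est}(t,x,h)-\hat w_t(x)|\le\delta/(2\Lambda).$$

One more sample mean shows that $\mathrm{Avg}(t-1,x_0,h)$ is w.h.p. within $\delta$ of $G\Phi_\mu[\hat w_t](x_0)$. Hence $e_{t-1}\in[0,2\delta]$. Since $e_{B-1}=\delta$, the supposition holds w.h.p. for every $t$.

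**The sampled rule.** Replace any estimate whose error exceeds $\delta$ by the exact value $\hat w_t(x)$. W.h.p. this leaves the budgeted run unchanged. By (7), every score now satisfies
$$w_t(x)-O(K\delta\bar W)\le z\le w_t(x).$$

Use the same forest and the same variables $U$ for the sampled and exact rules, and ignore the budget for the moment. The sampled rule issues a subset of the exact rule's vouchers. For a common participant, it can omit voucher $j$ only if
$$0<p_x(j)w_t(x)-\mu^\star-\xi U\le O(K\delta\bar W).$$
This event has probability $O(K\delta\bar W/\xi)$. The subtree behind that voucher has expected size at most $\bar W$. The expected number of recruits lost is therefore
$$O\bigl(B\cdot K\cdot(K\delta\bar W/\xi)\cdot\bar W\bigr)=O(B/K^4).$$
Stopping after $r$ vouchers loses at most (6) more. So, w.h.p. over the scalars $\alpha_t$, one candidate has value at least $\bar V-O(B/K^4)$.

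**Selection.** There are $e^{O(\ell)}$ candidates, each with rewards in $[0,B]$. By Hoeffding's inequality, all simulated means are w.h.p. accurate to $B/K^4$. Each candidate requires $B$ scalars, and each run has at most $B$ participants. The total number of calls is $Be^{O(\ell^2)}$. ∎

### B.4 Proof of Proposition 4

**Potentials.** Let $f\ge0$ be bounded. By Proposition 1(a), the map $v\mapsto G_0(f+\bar\lambda v)$ is an $R$-contraction in oscillation on bounded functions that vanish at $x_0$. Its fixed point satisfies $|v_f|\le\sup f/(1-R)$.

Put $g=f+\bar\lambda v_f$ and $c_f=Gg(x_0)$, so that $Gg=c_f+v_f$. Both $g$ and $c_f$ are $O(\sup f)$. Define the *deficit* of an allocation by $d_x(k)=\bar\lambda(x)-m_x(k)$. Then
$$m_x(k)\,Gg(x)-g(x)=c_f\,m_x(k)-f(x)-d_x(k)v_f(x).\tag{8}$$

For $f=\bar\lambda$, write $u=1+v_f$, $\varphi=g=\bar\lambda u$, and $\kappa=c_f-1$. Then $G\varphi=u+\kappa$, and (8) becomes
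$$m_x(k)\,G\varphi(x)-\varphi(x)=\kappa\,m_x(k)-d_x(k)u(x).\tag{9}$$

By (1), $\operatorname{osc}u\le R(\sup u_++\sup u_-)$. Since $u(x_0)=1$, having $\inf u\le0$ would give $1\le\operatorname{osc}u\le R\operatorname{osc}u$, which is impossible. Hence $\inf u\ge(1-R)\sup u$, and
$$1-R\le u\le1/(1-R).$$

**Balance equations.** Consider any policy started from a frontier $\mathcal F$, with at most $B$ participants in total. Let $\sum^{(t)}$ denote a sum over participants active before round $t$, including those given no vouchers. Let $S_t$ be their number of recruits, and let $D_t=\sum^{(t)}d_x(k)$.

Reveal the participants' recruits one participant at a time. For a bounded function $g$, the quantities
$$\sum_{y\text{ recruited by }x}g(y)-m_x(k)Gg(x)$$
are martingale differences bounded by $2K\sup|g|$. By the maximal Azuma inequality, all their partial sums are w.h.p. at most $K^2\sqrt B\sup|g|$ in absolute value. Apply this to the constant $1$, to (9), and to (8). W.h.p., for all $t$,
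$$S_t=\textstyle\sum^{(t)}m_x(k)+O(K^2\sqrt B),\tag{10}$$
$$\varphi(\mathcal F_t)+\textstyle\sum^{(t)}d_x(k)u(x)=\varphi(\mathcal F)+\kappa S_t+O(K^2\sqrt B),\tag{11}$$
$$\textstyle\sum^{(t)}f(x)=c_fS_t+O\bigl(\sup f\cdot(|\mathcal F|+|\mathcal F_t|+D_t+K^2\sqrt B)\bigr).\tag{12}$$

**The warm-up bounds the growth rate.** Let $\mathcal E=\{\tau<\infty,\ \kappa B>K^6A\}$. Condition on a nonempty first generation of recruits, and apply (11) to the warm-up from round 1. Its deficits are zero, and $\varphi(\mathcal F_\tau)=O(n)$. Together with (4), this shows that w.h.p., if $\tau<\infty$, then
$$\kappa_+B/(2K^3)=O(K^2A).$$
The first generation is nonempty with probability at most $V^\star$. Hence $\mathbb P(\mathcal E)\le V^\star B^{-\omega(1)}$.

From now on, fix $\mathcal H$ outside $\mathcal E$ with a narrow frontier. Then
$$\kappa_+B\le K^6A,\qquad A\le2Be^{-\ell}.\tag{13}$$

**A lower bound on the cost of every policy.** For any continuation, (11) and (13) give w.h.p.
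$$\varphi(\mathcal F_t)=O(K^6A),\qquad D_t=O(K^6A).$$
By (10), $|\mathcal F_{t+1}|\le\bar\lambda(\mathcal F_t)+O(K^2\sqrt B)=O(K^6A)$ as well.

Put $\zeta'=K^7A/B$, take $f=k_{\zeta'}$, and write $c=c_f$. This number does not depend on the policy. Equation (12) becomes
$$\textstyle\sum^{(t)}k_{\zeta'}(x)=cS_t+O(K^7A).\tag{14}$$

Withholding one of the first $k_{\zeta'}(x)$ vouchers adds at least $\zeta'$ to the deficit. Thus $k\ge k_{\zeta'}(x)-d_x(k)/\zeta'$. Summing gives
$$cS_t\le r+C_1B/K$$
for a constant $C_1$. Define $\bar S=\min\{B,\lfloor(r+C_1B/K)/c\rfloor\}$ if $c>0$, and $\bar S=B$ otherwise. Every policy w.h.p. recruits at most $\bar S$ people. With $\Gamma$ defined on the forest below $\mathcal F_\tau$,
$$\bar V\le\mathbb E\,\Gamma(\bar S)+1.\tag{15}$$

**The threshold rule pays almost the same per recruit.** Suppose the threshold rule stops in round $t$ for lack of budget, and that the estimates above hold. It has then spent at least $r-K|\mathcal F_t|=r-O(K^7A)$ vouchers.

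Let $j_0=\lceil\log K\rceil$. For large $B$, we have $\Lambda^{j_0}/j_0!<K^{-27}=\zeta/\zeta'$. So (3) gives $k_\zeta\le k_{\zeta'}+j_0$. By (14),
$$cS_t\ge r-j_0(n+S_t)-O(K^7A).\tag{16}$$

Let $N'$ count the participants active before round $t$ with $\lambda(x)\ge1/2$. Since $\zeta\le e^{-\ell}$, equation (3) shows that each receives $\Omega(\ell/\log\ell)$ vouchers. Hence $N'=O(B\log\ell/\ell)$. Equation (10) gives
$$S_t\le(n+S_t)/2+\Lambda N'+O(K^2\sqrt B),$$
so $S_t=O(B\log\ell/\ell)$. The error in (16) is therefore $O(B(\log K)^2/\ell)=O(BK^{-1/3})$. In particular, $c>0$.

It follows that there is a constant $C_2$ such that, with $s=\lfloor(1-C_2K^{-1/3})\bar S\rfloor$,
$$\text{w.h.p. the rule never runs out of budget or recruits at least }s\text{ people.}\tag{17}$$

**The threshold rule cuts off few recruits.** In the full forest, call child $j$ of $x$ a *cut* if $j>k_\zeta(x)$. Call a vertex *lost* if it is a cut or descends from one. Let $X$ count the lost vertices among the first $B$ non-root vertices. We claim
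$$\mathbb EX=O(B/K^5).\tag{18}$$

Only cuts whose parents are among the first $2B$ vertices matter. Each parent has at most $K\zeta$ cuts in expectation. So there are at most $2A/K^{19}$ relevant cuts in expectation. Given its parent's covariate, each cut starts an independent subtree with the usual law. We distinguish two cases.

*Case 1: $A\le K^4\sqrt B$.* Let $Z_T$ count the first $T$ generations of the subtree of one recruit of $x$. Put $q_T(x)=1-\mathbb Ee^{-Z_T/B}$, with $q_0=0$. We use the classical generating-function recursion, which also underlies the exponential backup of Kong et al. (2026). With Jensen's inequality, it gives
$$1-q_{T+1}\ge e^{-1/B}\,G\bigl(e^{-\lambda q_T}\bigr)\ge\exp\bigl(-1/B-G(\lambda q_T)\bigr).$$

By (3), $\lambda-\bar\lambda=B^{-\omega(1)}$, so $G(\lambda u)\le u+\kappa_++1/B$. Set $\beta=8(B^{-1/2}+\kappa_+)/(1-R)^2$. Then
$$1/B+\beta(\kappa_++1/B)\le(\beta u)^2/2.$$
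If $q_T\le\beta u$, it follows that
$$q_{T+1}\le1-e^{-\beta u-(\beta u)^2/2}\le\beta u.$$
By induction, this bound holds for every $T$.

Since $\min\{B,z\}\le2B(1-e^{-z/B})$, each cut contributes $O(B\beta)=O(K^6A)$ to $X$ in expectation. Thus $\mathbb EX=O(A^2/K^{13})=O(B/K^5)$.

*Case 2: $A>K^4\sqrt B$.* Now $n\ge A/2$. The means $W^{(T)}(x)=\mathbb EZ_T$ increase with $T$ and satisfy $W^{(T+1)}=1+G(\bar\lambda W^{(T)})$. Put $w=4B/((1-R)n)$. If all these means are at most $w$, then $\mathbb EX\le2Aw/K^{19}=O(B/K^{19})$.

Otherwise, take the first $T$ with $\sup W^{(T)}>w$. Then $\sup W^{(T)}\le1+\Lambda w=O(B/n)$. Proposition 1(b) gives $\inf W^{(T)}\ge4B/n$. So the first $T$ generations of the whole forest have expected size between $4B$ and $O(B)$.

By Lemma 2 and Chebyshev's inequality, their size is below $2B$ with probability $O(K^2B/n^2)=O(K^{-6})$. Outside this event, they contain the first $B$ non-root vertices. Only the first $T$ generations of each cut's subtree then matter. Hence $\mathbb EX=O(B/K^{19})+O(B/K^6)$, which proves (18).

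**Conclusion.** By (17), the rule w.h.p. recruits every vertex among the first $s$ that is not lost. Indeed, if it stops in round $t$ with at least $s$ recruits, the first $s$ non-root vertices all lie in generations that it has already reached. Its expected reward is therefore at least
$$\mathbb E\,\Gamma(s)-\mathbb EX-1\ge(1-C_2K^{-1/3})\,\mathbb E\,\Gamma(\bar S)-O(B/K^5).$$
Equation (15) completes the proof. ∎

### B.5 Proof of Theorem 1

**Large budgets.** By Propositions 3 and 4, the planner earns at least
$$(1-O(K^{-1/3}))\,\mathbb E[Y+\gamma^\tau\bar V]-O(B/K^4)\,\mathbb E[\gamma^\tau\mathbf 1_{\tau<\infty}]-B\,\mathbb P(\mathcal E).$$
By Proposition 2, the first term is at least $(1-O(K^{-1/3}))V^\star$. The second term is $O(\mathbb EY/K)=O(V^\star/K)$. The third is at most $V^\star/B$. This proves the first claim.

**Small budgets.** It remains to reach ratio $1-\varepsilon$ when $B\le B_0(\varepsilon,\Lambda,R)$. The horizon and total reward are at most $B_0$, and each state has at most $(B_0+1)^{B_0}$ actions.

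Use sparse sampling (Kearns, Mansour, and Ng 2002), which replaces each expectation in the Bellman recursion by a sample mean. Hoeffding's inequality and induction on the horizon give value estimates and a policy with any prescribed additive error and failure probability. The number of calls depends only on those tolerances and $B_0$.

To obtain relative error, compute for each first-round allocation the probability of at least one recruit. Then estimate its value conditional on that event, by sampling the first round conditionally. Every such conditional value is at least one, so additive errors in it are also relative errors. Choose the allocation that maximizes the product, and continue by sparse sampling. Sufficiently small tolerances give ratio $1-\varepsilon$. ∎

### B.6 Proof of Theorem 2

**Part (a).** Let $k$ be the least integer with $\Lambda^k/k!\le B^{-4}$, so $k=O(\log B/\log\log B)$. Give $k$ vouchers to each participant in breadth-first order while the budget lasts. In the forest capped at $k$, this earns at least
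$$\Gamma\bigl(\lfloor B/k\rfloor-|\mathcal F_0|\bigr)\ge\Gamma(B)/(2k).$$
Lemma 1 gives $\mathbb E\,\Gamma(B)\ge(1-2/B^2)V^\star$.

**The hard populations.** Set
$$\theta=R/\Lambda,\qquad L=\lfloor B^{1/5}\rfloor,\qquad t_1=\lceil\log_R\sqrt B\rceil,\qquad T=t_1+L^2 .$$
For a set $\mathcal S\subseteq\{0,1\}^L$, define three kinds of covariate:

- An inactive type $\bot$ has rate $0$.
- A productive type $\star$ has rate $\Lambda$.
- A path type $(t,\sigma)$ has $0\le t\le T$ and a bit string $\sigma$ of length $\lfloor(t-t_1)_+/L\rfloor$. Its rate is $\Lambda$ for $t<t_1$ and $2^{1/L}/\theta$ for $t\ge t_1$.

Every recruit is $\bot$ with probability $1-\theta$. With the remaining probability, its type is determined as follows:

- Types $\bot$ and $\star$ reproduce themselves.
- For $t<T$, type $(t,\sigma)$ produces $(t+1,\sigma)$. A uniform bit is appended whenever $t+1-t_1$ is a positive multiple of $L$.
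- A *leaf* $(T,\sigma)$ produces $\star$ if $\sigma\in\mathcal S$, and $\bot$ otherwise.

The single seed is $(0,\emptyset)$. For large $B$ we have $2^{1/L}\le R$, so all rates are at most $\Lambda$. Also $\rho\le\sup G\lambda\le\theta\Lambda=R$.

**If $\mathcal S\ne\emptyset$, then $V^\star=\Omega(B)$.** Fix $\sigma^\star\in\mathcal S$. In the uncapped forest, let $Z_t$ count the vertices $(t,\sigma)$ with $\sigma$ a prefix of $\sigma^\star$. Let $Z_{T+1}$ count the productive children of the leaves $(T,\sigma^\star)$.

This is a branching process with Poisson offspring. Its mean is $R^t$ for $t\le t_1$. For $t_1\le t\le T+1$, its mean lies in $[R^{t_1},2R^{t_1}]$, because each block of $L$ rounds doubles the mean and each appended bit halves it. The Poisson variance recursion gives
$$\frac{\operatorname{Var}Z_{T+1}}{(\mathbb EZ_{T+1})^2}=\sum_{t=1}^{T+1}\frac1{\mathbb EZ_t}\le\frac1{R-1}+\frac{L^2+1}{\sqrt B}=O(1).$$
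By the second-moment inequality, $\mathbb P(Z_{T+1}>0)=\Omega(1)$. Moreover, $\sum_{t\le T}\mathbb EZ_t=O(B^{9/10})$.

Give $K$ vouchers to each path participant whose string is a prefix of $\sigma^\star$, and none to other path participants or to $\bot$. With probability $1-o(1)$, none of these participants has capacity above $K$, and their total cost is at most $B/2$. So with constant probability, this policy reaches $\star$ with half the budget left.

Since $\theta\Lambda>1$, there is a constant $k^\star$ with $\theta\,m_\star(k^\star)>1$. Giving $k^\star$ vouchers to each productive participant defines a supercritical branching process. It survives with constant probability. In that case, the policy recruits at least $\lfloor B/(2k^\star)\rfloor$ people.

**If $\mathcal S=\emptyset$, every policy is inefficient.** Call a participant *late* if its type is $(t,\sigma)$ with $t\ge t_1$. Let $P\le B$ be the expected number of late participants. They share a rate in $[1,\Lambda]$ and a tail function $p$.

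A late participant given $k$ vouchers produces at most $2^{1/L}-\theta p(k+1)$ late participants in expectation. At most $R^{t_1}$ late participants have $t=t_1$ in expectation. Summing over late participants,
$$P\le R^{t_1}+2^{1/L}P-\theta\,\mathbb E\sum p(k+1).$$
Therefore $\mathbb E\sum p(k+1)=O(\sqrt B+B/L)=O(B^{4/5})$.

Let $k_0$ be the largest integer with $p(k_0)\ge B^{-1/10}$. By (3), $k_0=\Omega(\log B/\log\log B)$. In expectation, $O(B^{9/10})$ late participants receive fewer than $k_0$ vouchers. At most $B/k_0$ receive $k_0$ or more. There are also $O(\sqrt B)$ earlier path participants in expectation. The expected number of recruits is thus at most
$$\Lambda\bigl(P+O(\sqrt B)\bigr)=O\!\left(\frac{B\log\log B}{\log B}\right).\tag{19}$$

**Part (b).** Run a planner with at most $Q=2^{B^{1/6}}$ calls on the population with $\mathcal S=\emptyset$. It queries or recruits at most $Q+B$ distinct leaves. Choose $\sigma^\star$ uniformly, and couple this run with the run for $\mathcal S=\{\sigma^\star\}$.

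The two runs agree unless $(T,\sigma^\star)$ is among those leaves. This has probability at most $(Q+B)2^{-L}=o(1/B)$. For some $\sigma^\star$, the planner's value therefore exceeds (19) by at most one, while $V^\star=\Omega(B)$.

**Part (c).** Given a Boolean formula on $L$ variables, take $B=L^5$ and let $\mathcal S$ be its set of satisfying assignments. Decrease $\Lambda$ and $\theta$ slightly to dyadic constants whose product still exceeds one, and use that product as $R$. Round the late rate up to $B$ binary places. This changes the means above by a factor of at most $(1+2^{-B})^{T+1}$ and preserves both estimates. The model now has circuits of polynomial size.

A planner given these circuits also defines a policy on the population with $\mathcal S=\emptyset$. The two runs agree until a satisfying leaf is recruited. Its value is therefore at most (19) plus $B$ times the probability of recruiting such a leaf.

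Suppose the formula is satisfiable, so that $V^\star=\Omega(B)$. For large enough $C$, a ratio of $C\log\log B/\log B$ forces that probability to be at least $1/\log B$. Simulating $O(\log B)$ campaigns and checking their leaves then finds a satisfying assignment with probability at least $1/2$. This gives $\mathrm{NP}=\mathrm{RP}$. ∎
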